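# Optimal Defense against Poisoning Attacks on Online Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who poisons actions and rewards can steer any no-regret multi-agent learner at a sublinear cost. We ask whether the agents can still learn an equilibrium of the true game, and how much poisoning they can tolerate. Consider a general-sum Markov game with $S$ states, horizon $H$, and $m$ agents with $A_1,\dots,A_m$ actions. We show that if the attacker spends $\rho K$ in $K$ episodes, the best equilibrium gap attainable by a consistent learner as $K\to\infty$ is
$$\Theta\Big(\min\Big\{H,\ \rho\,H^2S\sum\nolimits_i A_i\Big\}\Big).$$
The constants are universal, and the formula is the same for Nash, correlated and coarse correlated equilibria. For the last two notions, our defense is decentralized, runs in polynomial time, and has a $\widetilde O(K^{-1/2})$ statistical error that is polynomial in the number of agents. It needs neither knowledge of $\rho$ nor a reachability assumption.

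## 1 Introduction

Multi-agent reinforcement learning (MARL) is commonly modeled by Markov games (MGs). The learners seek a Nash equilibrium (NE), a correlated equilibrium (CE) or a coarse correlated equilibrium (CCE). When the feedback is honest, CE and CCE can be learned without exponential dependence on the number of agents [2–5].

Liu and Lai [1] showed that online MARL is fragile when the feedback is dishonest. Their mixed attack overrides both actions and rewards, and forces a target policy on any sublinear-regret agents at a sublinear cost. They left open how small the attack cost can be made and whether the agents can defend themselves.

In this paper, we answer both questions, in the minimax sense, for agents who are judged by the policy they output. The main difficulty is that the agents cannot afford to sample all joint actions. They must decide what to sample from poisoned data, while the attacker concentrates its budget on whatever they sample least.

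### 1.1 Contributions

Write $A=\sum_iA_i$ for the *sum* of the action set sizes.

1) We give a decentralized, polynomial-time defense for CCE and CE. Against any adaptive attack of unknown cost $C$, its output has gap $O(H^2SAC/K)+\widetilde O(\mathrm{poly}(H,S,A)/\sqrt K)$ (Theorem 2). The first term has no logarithmic factor, so every attack of sublinear cost fails.

2) We prove that the first term is optimal up to a universal constant among learners that are consistent in the absence of attacks (Theorem 1). For a fixed number of agents it is optimal among all learners, including those that are told the budget.

3) We show that a centralized version learns an NE of a general-sum game with the same corruption term (Theorem 3). The exponential difficulty of NE therefore affects only the statistical term.

4) These results determine the price of an attack. Forcing a gap of order $\epsilon$ on the best consistent learner costs $\Theta(\epsilon K/(H^2SA))$ in the most vulnerable games (Corollary 1).

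### 1.2 Related works

**Attacks on RL and MARL:** Reward and action poisoning of a single agent are studied in [6, 7]. Multi-agent attacks are studied for offline data in [8], for strongly monotone games in [9], and for online MGs in [1].

**Defense in Single Agent RL:** The regret bounds of [10, 11] allow an unknown budget, but they charge the adversary whether or not the corrupted action is played. The bound of [12] requires a known budget, as do those of [13] for adversarial bandits. The closest work is [14], whose contamination model we use. For an unknown fraction $\rho$ of corrupted episodes and bounded rewards, it obtains error of order $\sqrt\rho$ from an exploratory reset distribution, together with a lower bound of order $\rho$. For $m=1$, our results give the linear rate and its sharp coefficient in tabular episodic problems, without resets.

**Defense in MARL:** Existing guarantees concern offline zero-sum MGs [15], normal-form games with full-information feedback [16], and cooperative teams with a fixed set of Byzantine members [17]. We know of no earlier guarantee for learning equilibria of general-sum MGs under online poisoning.

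**Techniques:** Backward induction with no-regret stage solvers and a growing policy cover is due to [3–5]. Our stage solver uses the fixed-point reduction of [18, 19]. Our best-response routine descends from R-max [20] and from the grouping of states by reachability in [21]. The lower bound combines the tree construction of [22] with the mixed attack of [1]. The new ingredients are a budget-free rule for declaring states known, a cover built from robust best responses, and a potential argument showing that the attacker cannot cheaply undo that cover.

## 2 Problem setup

### 2.1 Definitions

An episodic MG has $m$ agents, $S$ states, horizon $H$, and action sets $\mathcal A_i$ of sizes $A_i\ge2$. We call $z=(h,s)$ a *node*. Every episode starts at $z_1=(1,s_1)$; a random initial state can be modeled by one extra step.

**Interaction protocol:** When the joint action $\boldsymbol a$ is chosen at $(h,s)$, the game draws rewards $\boldsymbol r\in[0,1]^m$ with means $R_{i,h}(s,\boldsymbol a)$ and a next state $s'\sim P_h(\cdot\mid s,\boldsymbol a)$. There are $K\ge2$ episodes. A learner is *decentralized* if each agent uses only the sizes of the game, the states, its own actions and rewards, and a common source of randomness.

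**Policy and value function:** A Markov policy $\pi$ assigns a distribution $\pi_z$ over joint actions to each node. We write $V_i^\pi$ for the expected total reward of agent $i$, and $d^\pi(z)$ for the probability of visiting $z$. Both refer to the unattacked game. A *general correlated policy*, as in [1], is a mixture of Markov policies, one of which is drawn at the start of the episode. Learners output policies of this kind.

**Equilibrium gap:** $\operatorname{Gap}(\pi)$ is the least $\epsilon\ge0$ such that no agent gains more than $\epsilon$ by deviating. For CCE, the agent deviates to a policy of its own. For CE, it may also use the actions recommended to it. The NE gap is the CCE gap of a product policy.

Let $\Phi_i$ be the set of constant maps $\mathcal A_i\to\mathcal A_i$ for CCE and NE, and the set of all such maps for CE. A *deviation* of agent $i$ is a family $\phi=(\phi_z)$ of maps in $\Phi_i$. The policy $\phi\diamond\pi$ draws $\boldsymbol a\sim\pi_z$ and replaces $a_i$ by $\phi_z(a_i)$. An agent who deviates from a Markov policy faces a Markov decision process, so for Markov $\pi$,
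$$\operatorname{Gap}(\pi)=\max_i\max_\phi\big[V_i^{\phi\diamond\pi}-V_i^\pi\big]_+ .$$
The gap of a mixture is at most the average gap of its components.

### 2.2 Poisoning attack setting

The mixed attacker of [1] sees the chosen actions. It may change them before the environment receives them, and may change the rewards before the agents receive them. It pays
$$\text{Cost}=\sum_{k,h,i}\Big(\mathbf 1[\tilde a^k_{i,h}\ne a^k_{i,h}]+|\tilde r^k_{i,h}-r^k_{i,h}|\Big).$$
Our lower bound uses this attacker.

Our upper bounds hold against a stronger one. It knows the game and the algorithm, and sees each random draw as soon as it is made. At each step it sees the clean outcome $(\boldsymbol r,s')$ and may replace it by any $(\tilde{\boldsymbol r},\tilde s')$. The episode continues from $\tilde s'$, and the agents clip rewards to $[0,1]$. The *corruption* is
$$C=\sum_{k=1}^K\max_h\max\Big\{\mathbf 1[\tilde s^k_{h+1}\ne s^k_{h+1}],\ \|\tilde{\boldsymbol r}^k_h-\boldsymbol r^k_h\|_\infty\Big\}.$$
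It may be random. This attacker can simulate an action override by redrawing the outcome. Hence every mixed attack is covered, with $C\le\text{Cost}$. Moreover, $C$ is at most the number of poisoned episodes.

Throughout, $c$ denotes a universal constant that may change from line to line.

## 3 The limitations of defense strategies

We first show what no defense can do. The theorem concerns the CCE gap, so it also applies to CE and NE.

**Theorem 1.** *Let $S\ge7$, $H\ge4\log_2S+6$ and $\bar C>0$, and put*
$$\lambda=\min\Big\{1,\frac{HSA\bar C}{512K}\Big\}.$$
*Consider any learner, which may be centralized and may know $\bar C$, and let $\hat\pi$ be its output.*

*(a) There is a game $G_0$, depending only on $\lambda$ and the sizes, with the following property. Suppose that in $G_0$, without attack, $\operatorname{Gap}(\hat\pi)\le\lambda/(128mHS)$ with probability at least $3/4$. Then there are a game of the same size and a mixed attack with $\text{Cost}\le\bar C$ under which $\mathbb E[\operatorname{Gap}(\hat\pi)]\ge\lambda H/32$.*

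*(b) The same conclusion holds with no assumption on the learner if $A$ is replaced by $\max_iA_i$ in the definition of $\lambda$.*

The proof is in Appendix B. In $G_0$ every agent has a dominant default action, so an accurate learner must output default play. There are of order $HSA$ ways for one agent to deviate from default play at a leaf of a tree, and an episode tests at most one of them. The attacker conceals a large reward behind the least tested one.

## 4 Decentralized defense strategy and analysis

The defense runs in $M$ epochs. In each epoch the agents propose a Markov policy, audit it by computing best responses, and use those responses to improve their exploration. For $\delta\in(0,1)$, set
$$\iota=\log\frac{K^3\max_i|\Phi_i|}{\delta},\qquad M=2\lceil12HS\log(K+1)\rceil,\qquad n=\Big\lfloor\frac{K}{4MHSA}\Big\rfloor .$$
We assume $n\ge S\iota$. Otherwise the agents output the uniform policy, and our bounds will be trivial. For the analysis, let $C_t$ be the corruption in epoch $t$, and put
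$$\alpha=2H\sqrt{S\iota/n},\qquad\varepsilon_t=\alpha+C_t/n .$$
The lemmas of this section hold on one event $\mathcal F$ of probability at least $1-\delta$, defined in Appendix A.

### 4.1 Solving one stage

Fix $z=(h,s)$ and continuation values $\hat V_i(h+1,\cdot)\in[0,H-h]$. For a distribution $\mu$ over joint actions, let
$$Q_{i,z}(\mu)=\mathbb E_{\boldsymbol a\sim\mu}\Big[R_{i,h}(s,\boldsymbol a)+\sum_{s'}P_h(s'\mid s,\boldsymbol a)\hat V_i(h+1,s')\Big].$$
A *stage solver* uses $N_z$ visits to $z$ and returns a distribution $\pi_z$ and values $\hat V_i(z)\in[0,H-h+1]$. Its error is
$$e_z=\frac1H\max_i\max\Big\{|Q_{i,z}(\pi_z)-\hat V_i(z)|,\ \max_{f\in\Phi_i}Q_{i,z}(f\diamond\pi_z)-\hat V_i(z)\Big\}\in[0,1].$$

> **Algorithm 1: Stage solver.** At visit $j=1,\dots,N_z$:
>
> 1. Each agent sets $w_i^j(f)\propto\exp\big(-\eta_j\sum_{j'<j}\hat L_i^{j'}(f)\big)$ for $f\in\Phi_i$, where $\eta_j=\sqrt{\iota/(A(j+A\iota))}$. It takes a stationary distribution $x_i^j$ of the chain that moves $a$ to $f(a)$ with $f\sim w_i^j$.
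> 2. A pair $(I,b)$ with $b\in\mathcal A_I$ is drawn uniformly from the $A$ such pairs. Agent $I$ plays $b$, and every other agent $i$ plays from $x_i^j$.
> 3. With $y_i=(\tilde r_i+\hat V_i(h+1,\tilde s'))/H$, each agent sets
> $$\hat\ell_i^j(a)=A\,\mathbf 1[(I,b)=(i,a)]\,(1-y_i),\qquad\hat L_i^j(f)=\sum_ax_i^j(a)\,\hat\ell_i^j(f(a)).$$
>
> Return $\pi_z=\frac1{N_z}\sum_jx_1^j\times\dots\times x_m^j$ and $\hat V_i(z)=H\big(1-\frac1{N_z}\sum_j\hat L_i^j(\mathrm{id})\big)$, clipped to $[0,H-h+1]$. If $N_z=0$, return uniform play and zero values.

Only one agent explores at a time. This keeps the importance weights bounded by $A$ without forcing exploration into the returned policy. Let $C_z$ be the corruption in the episodes assigned to solving $z$.

**Lemma 1.** *On $\mathcal F$, if $N_z\ge1$, Algorithm 1 satisfies $e_z\le8\sqrt{A\iota/N_z}+AC_z/N_z$.*

### 4.2 Auditing a policy

Without attacks, optimistic values protect the agents from deviations into poorly explored nodes. Under attack, the necessary bonus depends on the unknown budget. We therefore let each agent search for its best deviation directly, while the others follow $\pi$.

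Fix agent $i$. Let $r_z(f)$ and $P_z(\cdot\mid f)$ be its mean reward and the transition law under $f\diamond\pi_z$. To *sample* $z$, agent $i$ replaces its recommended action $b$ by a uniformly random action $a$ and stores $(b,a,\tilde r_i,\tilde s')$. From its $N_z'$ samples it forms
$$\hat r_z(f)=\frac{A_i}{N'_z}\sum\mathbf 1[a=f(b)]\,\tilde r_i,\qquad\hat P_z(s'\mid f)=\frac{A_i}{N_z'}\sum\mathbf 1[a=f(b),\ \tilde s'=s'].$$
Both are zero if $N_z'=0$. For a function $W$ on nodes, taken to be zero at step $H+1$, write $\hat P_z(f)W=\sum_{s'}\hat P_z(s'\mid f)W(h+1,s')$. Define $P_z(f)W$ in the same way.

> **Algorithm 2: Audit of $\pi$ by agent $i$.** Start with no samples and with $U$ equal to the set of all nodes. For blocks $l=1,2,\dots$, until $U$ is empty:
>
> 1. Plan to reach $U$. Set $W=1$ on $U$. Going backward over $z\notin U$, choose $\phi^l_z\in\arg\max_f\hat P_z(f)W$ and set $W(z)=\min\{1,\hat P_z(\phi_z^l)W\}$.
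> 2. For $A_in$ episodes, play $\phi^l\diamond\pi$ until the first node in $U$, if any, and sample that node. Let $X_l$ be the number of samples obtained.
> 3. Remove from $U$ every node with $N'_z\ge\min\{X_1,\dots,X_l\}$.
>
> Finally, going backward over all nodes, choose $\phi_z\in\arg\max_f\{\hat r_z(f)+\hat P_z(f)W\}$ and reset $W(z)$ to this maximum, truncated at $H-h+1$. Return $\phi$.

The threshold in step 3 is the observed rate of reaching $U$. Each node thus receives samples in proportion to how easily it can be reached, and no budget is needed.

**Lemma 2.** *Algorithm 2 always stops within $2HS$ blocks. On $\mathcal F$, its output $\phi$ in epoch $t$ satisfies $\max_\psi V_i^{\psi\diamond\pi}-V_i^{\phi\diamond\pi}\le240H\varepsilon_t$.*

### 4.3 The defense

For every node $z$, the agents keep a Markov policy $g(z)$, called its *guide*, which they use to reach $z$. Play is arbitrary in any part of an episode not specified below.

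> **Algorithm 3: Defense.** All guides start as the uniform policy. For epochs $t=1,\dots,M$:
>
> 1. **Propose.** For each node $z$, in decreasing order of $h$, follow $g(z)$ in $An$ episodes and run the stage solver on the $N_z$ resulting visits to $z$. Put $\hat p(z)=N_z/(An)$. Call the resulting policy $\pi^t$.
> 2. **Audit.** Each agent $i$ in turn gets $2HSA_in$ episodes to run Algorithm 2 on $\pi^t$, and obtains $\phi_i$. Put $\sigma_0=\pi^t$ and $\sigma_i=\phi_i\diamond\pi^t$.
> 3. **Compare.** Play each of $\sigma_0,\dots,\sigma_m$ for $HSn$ episodes. Let $\hat q(z)$ be the largest of their observed frequencies of visiting $z$. *Flag* $z$ if $\hat q(z)>8\hat p(z)$, and then replace $g(z)$ by a policy attaining $\hat q(z)$. Record the score $u_t=\sum_{z\text{ flagged}}\hat q(z)$.
>
> Let $\mathcal T$ consist of the $M/2$ epochs with the smallest scores. Output the uniform mixture $\hat\pi$ of $\{\pi^t:t\in\mathcal T\}$.

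An epoch uses at most $4HSAn$ episodes, because $m+1\le A$. The flags, the scores and the choice of guides depend only on the observed states, with ties broken by a fixed rule. Hence the algorithm is decentralized and uses no messages. For CE, the weights in Algorithm 1 and the maximizations in Algorithm 2 decompose over the recommended action. Hence it runs in polynomial time.

Define the weighted stage error of epoch $t$ by
$$\mathcal E_t=\max_{0\le j\le m}\sum_z\min\{d^{\sigma_j}(z),\hat p(z)\}\,e_z .$$
Let $\bar\varepsilon$ and $\bar{\mathcal E}$ be the averages of $\varepsilon_t$ and $\mathcal E_t$ over all $M$ epochs.

**Lemma 3.** *With any stage solver, on $\mathcal F$,*
$$\frac2M\sum_{t\in\mathcal T}\operatorname{Gap}(\pi^t)\le H\big(728\,\bar\varepsilon+64\,\bar{\mathcal E}\big).$$

The idea is as follows. If $\pi^t$ is far from equilibrium, the audit finds a profitable deviation. Unless the epoch was heavily poisoned, either this deviation or $\pi^t$ itself must visit some nodes much more often than their guides do. It then becomes a better guide. The attacker can cause wrong replacements, but a logarithmic potential shows that it must pay in proportion to the progress it destroys.

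**Theorem 2.** *Run Algorithm 3 with Algorithm 1, for CCE or for CE. In every MG and against every attacker, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\hat\pi)\le\frac2M\sum_{t\in\mathcal T}\operatorname{Gap}(\pi^t)\le c\,\frac{H^2SA\,C}{K}+c\sqrt{\frac{H^6S^3A\,\iota\log K}{K}} .$$

The proofs are in Appendix C. The quantity $\iota$ is logarithmic for CCE, and is $\widetilde O(\max_iA_i)$ for CE. The middle expression shows that a randomly chosen component of $\hat\pi$ is a *Markov* policy satisfying the same bound on average. In two-player zero-sum games, the product of its marginals has at most twice its gap, which gives an approximate NE.

## 5 Centralized defense strategy and analysis

To learn an NE of a general-sum game, we change only the stage solver. Put $\Lambda=m\prod_iA_i$, $k_0=\lfloor\sqrt n\rfloor$ and $J=n/k_0$. We view $v\in[0,1]^\Lambda$ as a normal-form game with payoffs $v_i(\boldsymbol a)$, extended multilinearly to mixed strategies.

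> **Algorithm 4: Nash stage solver.** Start with $v^1=0$ and group the visits into batches of $Ak_0$. In batch $j$:
>
> 1. Take an NE $x^j$ of $v^j$. For each pair $(i,a)$, play $(a,x^j_{-i})$ at $k_0$ visits. Let $\bar y^j_{i,a}$ be the average of $y_i$, defined as in Algorithm 1, over these visits.
> 2. Obtain $v^{j+1}\in[0,1]^\Lambda$ by a projected subgradient step of size $\sqrt{\Lambda/J}$ on $F_j(v)=\max_{i,a}|v_i(a,x^j_{-i})-\bar y^j_{i,a}|$.
>
> Pick a completed batch $j$ uniformly at random. Return $\pi_z=x^j$ and $\hat V_i(z)=\min\{H-h+1,\,Hv_i^j(x^j)\}$. If there is no completed batch, return uniform play and zero values.

**Theorem 3.** *Run Algorithm 3 with Algorithm 4 and $\delta=1/K$, and output the product policy $\hat\pi=\pi^t$ for a uniformly random $t\in\mathcal T$. In every MG and against every attacker, its NE gap satisfies*
$$\mathbb E[\operatorname{Gap}(\hat\pi)]\le c\,\frac{H^2SA\,\mathbb E[C]}K+c\Big(\frac{H^{10}S^6A\Lambda^2\log^3K}{K}\Big)^{1/4}.$$

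Exponential dependence on $m$ in the second term is unavoidable even without attacks [23]. The first term nevertheless depends only on $\sum_iA_i$.

Call a learner *consistent* if, in every unattacked game, its expected gap tends to zero as $K\to\infty$. Define
$$\operatorname{Gap}^*(\rho)=\inf_{\text{consistent learners}}\ \limsup_{K\to\infty}\ \sup_{\substack{\text{games, mixed attacks}\\ \text{with Cost}\le\rho K}}\mathbb E[\operatorname{Gap}(\hat\pi)] .$$

**Corollary 1.** *Let $S\ge7$ and $H\ge4\log_2S+6$. For each of NE, CE and CCE, and for all $\rho>0$,*
$$\operatorname{Gap}^*(\rho)=\Theta\big(\min\{H,\ H^2SA\rho\}\big)$$
*with universal constants. For each notion, one learner attains the upper bound for all $\rho$.*

The proofs are in Appendix D.

These results are compatible with [1], because our agents incur regret while they explore. To compare the two, fix the size of the game. Suppose the agents run the defense of Theorem 2 for $N$ episodes and then play its output, where $K^{2/3}\log K\le N=o(K)$. The expected sum of the gaps of the policies played is then $O(N+K\,\mathbb E[C]/N)$. It is $O(N)$ without attack, and remains $o(K)$ under every attack of cost $o(N)$. Conversely, an attack of cost $O(N)$ defeats learners with regret $O(N)$ [1, Theorem 8].

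## 6 Conclusion

We have determined, up to universal constants, how much poisoning a consistent learner of equilibria can tolerate in online MARL. The tolerable cost per episode is of order $1/(HS\sum_iA_i)$ for NE, CE and CCE. For CE and CCE, it is attained efficiently by decentralized agents who do not know the budget.

Two questions remain. First, our statistical term is not optimal: it requires $\widetilde O(H^6S^3A/\epsilon^2)$ episodes for a Markov CCE, against $\widetilde O(H^6S^2\max_iA_i/\epsilon^2)$ for the non-robust methods of [4, 5]. Second, we do not know whether a learner that is told the budget, and gives up consistency, can attain the bound of Theorem 1(b) when $m$ is large.

## A Notations and basic tools

**Concentration.** Let $Y_j\in[0,B]$ be adapted, with conditional means $\mu_j\le\mu$. The conditional variances are at most $B\mu$. For fixed $k$, Freedman's inequality [24] therefore gives, with probability at least $1-2e^{-\iota}$,
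$$\Big|\sum_{j\le k}(Y_j-\mu_j)\Big|\le\sqrt{2B\mu k\iota}+B\iota. \tag{1}$$
When $Y_j$ belongs to the $j$-th visit of a node, we set $Y_j=\mu_j=0$ if that visit never occurs, and take a union bound over $k\le K$. The *clean version* of an observation uses $(\boldsymbol r,s')$ in place of $(\tilde{\boldsymbol r},\tilde s')$ at that step.

**Counts.** Suppose a Markov policy, fixed beforehand, is followed in $k$ episodes to see whether it reaches a given set of nodes. Let $p$ be its probability of doing so in the true game. Let $X$ be the observed number of successes, and let $C'$ be the corruption in these episodes.

Couple each episode with a clean trajectory. This trajectory uses the episode's clean outcomes until a state is replaced or the policy is abandoned, and continues independently afterwards. Given the past, it succeeds with probability $p$. Its success indicator agrees with the observed one unless a state was replaced, in which case the episode has corruption $1$. Applying (1) to the clean trajectories, and using $\sqrt{2kp\iota}\le kp/2+\iota$, gives
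$$|X-kp|\le kp/2+2\iota+C'. \tag{2}$$

**The event $\mathcal F$.** Let $\mathcal F$ be the event that (1) holds in all its applications in Appendix C, including those through (2). Put $|\Phi|=\max_i|\Phi_i|$. Each epoch has at most $HSm(|\Phi|+2)K$ applications in Algorithm 1, at most $HSm|\Phi|(S+1)K$ for the audit estimates, and at most $5HSm$ for counts. Since $MHSm\le K/8$, the total is at most $|\Phi|K^3/2$. Thus $\Pr(\mathcal F)\ge1-\delta$. If another stage solver is used, the first group is omitted.

The arguments on $\mathcal F$ are deterministic, so they may use the realized corruption.

**Telescoping.** Let $\sigma$ be a Markov policy with transition operator $P^\sigma$, mean reward $r^\sigma$ and value function $V^\sigma$ for some agent. Let $W$ vanish at step $H+1$, and let $T\le H+1$ be a stopping step. Then
$$\mathbb E^\sigma[W(z_T)]-W(z_1)=\mathbb E^\sigma\sum_{h<T}(P^\sigma W-W)(z_h). \tag{3}$$
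Combining this with $V^\sigma(z_1)=\mathbb E^\sigma[\sum_{h<T}r^\sigma(z_h)+V^\sigma(z_T)]$ gives
$$V^\sigma(z_1)-W(z_1)=\mathbb E^\sigma\Big[\sum_{h<T}(r^\sigma+P^\sigma W-W)(z_h)+(V^\sigma-W)(z_T)\Big]. \tag{4}$$

## B Proof of Theorem 1

**The games.** Call one action of each agent $0$. Let $D\ge1$ be the largest integer with $2^{D+1}+3\le S$, so that $S/8\le2^D\le S/2$. The states are $s_1$, a *hall*, a complete binary tree of depth $D$, an *exit* and a *prize*. Any other states are unreachable. The transitions of $G_0$ are as follows.

- At step 1, the state moves to the hall with probability $\lambda$. Otherwise it stays at $s_1$ for the whole episode.
- In the hall, any $\boldsymbol a\ne\boldsymbol 0$ leads to the root. Under $\boldsymbol 0$, the state stays in the hall with probability $1-1/H$, and otherwise moves to a uniformly random vertex of the tree.
- At an internal vertex, $\boldsymbol 0$ leads to the left child and every other joint action leads to the right child.
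- Leaves lead to the exit. The exit and the prize are absorbing.

Let $\kappa=1/32$. Agent $i$ receives $\kappa\mathbf 1[a_i=0]$ in the hall and the tree, $\kappa$ at the exit, $1$ at the prize, and $0$ at $s_1$.

A *secret* $\zeta=(h,v,i,a)$ consists of a step $D+3\le h\le H/2$, a leaf $v$, an agent $i$ and an action $a\ne0$ of that agent. The game $G_\zeta$ equals $G_0$, except that $(a,\boldsymbol 0_{-i})$ leads from $(h,v)$ to the prize. The assumption on $H$ leaves at least $H/4$ choices of $h$. The number of secrets is therefore at least
$$(H/4)(S/8)(A-m)\ge HSA/64.$$

**The attack.** Whenever the agents use the secret in $G_\zeta$, the attacker changes agent $i$'s action to $0$ and its reward to $0$. Each intervention costs at most $2$. The attacker stops before it would exceed $\bar C$. Until then, the agents see exactly what they would see in $G_0$.

Let $N_\zeta$ be the number of uses of $\zeta$ in an unattacked run on $G_0$. An episode enters the hall with probability $\lambda$ and visits at most one leaf, so $\sum_\zeta\mathbb E[N_\zeta]\le\lambda K$. Choose $\zeta$ with $\mathbb E[N_\zeta]\le64\lambda K/(HSA)$. By Markov's inequality, $\Pr(2N_\zeta>\bar C)\le1/4$. Thus the two runs can be coupled to give the same output with probability at least $3/4$.

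For part (a), it now suffices to show that a policy $\pi$ with gap at most $\epsilon_0=\lambda/(128mHS)$ in $G_0$ has gap at least $\lambda H/16$ in $G_\zeta$. The attacked output is such a policy with probability at least $1/2$.

**The gap in $G_\zeta$.** In $G_0$, an agent who always plays $0$ earns $\lambda\kappa(H-1)$, whatever the others do. Under $\pi$ it earns this amount minus $\kappa$ times its expected number of nonzero actions in the hall and the tree. Let $b$ be the probability that some agent plays such an action under $\pi$. Then
$$b\le m\epsilon_0/\kappa=\lambda/(4HS).$$

View $\pi$ as a random table that lists one joint action for each node. Let $\mathcal P$ be the path that stays in the hall from step 2 to step $h-D-1$ and then descends from the root to $(h,v)$. Since $(1-1/H)^{H/2}\ge1/2$, the all-zero table visits each node of $\mathcal P$ with probability at least $\lambda/(2HS)$.

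Any table can be coupled with the all-zero table until it first plays a nonzero action in the hall or the tree. Hence a table that is nonzero somewhere on $\mathcal P$ plays such an action with probability at least $\lambda/(2HS)$. It follows that the random table is zero on all of $\mathcal P$ with probability at least $1-2HSb/\lambda\ge1/2$.

Let agent $i$ deviate by steering along $\mathcal P$ and then playing $a$. If the table is zero on $\mathcal P$, this reaches the prize with probability at least $\lambda/2$ and collects at least $H/2$ there. The deviation is thus worth at least $\lambda H/8$ in $G_\zeta$. Reaching the prize requires a nonzero action, so following $\pi$ is worth at most $\lambda\kappa H+bH\le\lambda H/16$. This proves (a).

**Part (b).** Use the same construction with $\kappa=0$, and let only one agent with the largest action set affect the transitions. There are at least $\max\{10,\,HS\max_iA_i/64\}$ secrets, and each intervention costs $1$.

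Let $\chi_\zeta$ be the probability that one episode of the output policy uses $\zeta$. Then $\sum_\zeta\mathbb E[N_\zeta/K+\chi_\zeta]\le2\lambda$ in $G_0$. Choose the secret with the smallest term. It satisfies $\Pr(N_\zeta>\bar C)\le1/4$ and $\mathbb E[\chi_\zeta]\le\lambda/5$.

Steering along $\mathcal P$ shows that the gap in $G_\zeta$ is at least $\frac H2[\lambda/2-\chi_\zeta]_+$. By the coupling, the expected gap under attack is at least
$$\frac H2\Big(\frac34\cdot\frac\lambda2-\frac\lambda5\Big)\ge\frac{\lambda H}{32}.\qquad\square$$

## C Analysis of the decentralized defense

### C.1 Proof of Lemma 1

Fix agent $i$, drop its index where possible, and put $N=N_z$. Let
$$L^j(f)=1-Q_{i,z}\big(f\diamond(x_1^j\times\dots\times x_m^j)\big)/H.$$
The clean version of $\hat L^j(f)$ lies in $[0,A]$ and has conditional mean $L^j(f)\le1$. It differs from $\hat L^j(f)$ by at most $A$ times the corruption of the episode. By (1), for all $f\in\Phi_i\cup\{\mathrm{id}\}$,
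$$\Big|\sum_{j\le N}\big(\hat L^j(f)-L^j(f)\big)\Big|\le\sqrt{2AN\iota}+A\iota+AC_z. \tag{5}$$

For nonnegative losses and nonincreasing rates, exponential weights satisfies, for every $f\in\Phi_i$,
$$\sum_{j\le N}\big(\langle w^j,\hat L^j\rangle-\hat L^j(f)\big)\le\frac{\log|\Phi_i|}{\eta_N}+\frac12\sum_{j\le N}\eta_j\langle w^j,(\hat L^j)^2\rangle. \tag{6}$$
To recall why, let
$$\Gamma_j(\eta)=-\frac1\eta\log\Big(\frac1{|\Phi_i|}\sum_fe^{-\eta\sum_{j'\le j}\hat L^{j'}(f)}\Big),$$
which is nonincreasing in $\eta$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\langle w^j,\hat L^j\rangle-\tfrac{\eta_j}2\langle w^j,(\hat L^j)^2\rangle\le\Gamma_j(\eta_j)-\Gamma_{j-1}(\eta_j).$$
The right sides sum to at most $\Gamma_N(\eta_N)\le\sum_j\hat L^j(f)+\log|\Phi_i|/\eta_N$.

Stationarity of $x_i^j$ gives $\langle w^j,\hat L^j\rangle=\hat L^j(\mathrm{id})$. Together with Jensen's inequality, it also gives
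$$\langle w^j,(\hat L^j)^2\rangle\le\sum_ax_i^j(a)\hat\ell^j(a)^2\le AY_j,\qquad Y_j=A\,\mathbf 1[I=i]\,x_i^j(b).$$
Here $Y_j\in[0,A]$ has conditional mean $1$. By (1), every partial sum of $Y_j-2$ is at most $2A\iota$. Summation by parts and $\eta_1\le1/A$ yield
$$\sum_{j\le N}\eta_jY_j\le2\iota+2\sum_{j\le N}\eta_j\le2\iota+4\sqrt{N\iota/A}.$$
Also $\iota/\eta_N\le\sqrt{AN\iota}+A\iota$. Hence the right side of (6) is at most $3\sqrt{AN\iota}+2A\iota$.

Finally, $\frac1N\sum_jL^j(f)=1-Q_{i,z}(f\diamond\pi_z)/H$, and clipping $\hat V_i(z)$ cannot increase $e_z$. Thus (5) and (6) give
$$Ne_z\le5\sqrt{AN\iota}+3A\iota+AC_z.$$
This proves the lemma if $N\ge A\iota$. Otherwise it follows from $e_z\le1$. $\square$

### C.2 Proof of Lemma 2

Let $U_l$ be the set $U$ at the start of block $l$, with $U_l=\emptyset$ after the last block. Put $\nu_l=\min\{X_1,\dots,X_l\}$.

**Number of blocks.** At most $HS$ blocks remove a node. In any other block $X_l\ge\nu_l\ge1$, and we charge $1/X_l$ to the node of each sample. The total charge is the number of these blocks.

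Fix a node $z$, and let $l$ be the last such block in which $z\in U$. After that block, $z$ has fewer than $\nu_l$ samples. Each was charged at most $1/\nu_l$. Every node is thus charged less than $1$, and there are at most $2HS$ blocks in all.

**Estimation error.** Samples at a node stop when it is removed. Using its final estimates, put
$$\Delta_z=\min\Big\{1,\ \max_{f\in\Phi_i}\big(|\hat r_z(f)-r_z(f)|+\|\hat P_z(\cdot\mid f)-P_z(\cdot\mid f)\|_1\big)\Big\}.$$
The clean summands of $N'_z\hat r_z(f)$ and $N_z'\hat P_z(s'\mid f)$ lie in $[0,A_i]$. Their conditional means are $r_z(f)$ and $P_z(s'\mid f)$. Let $C'_z$ be the corruption of the episodes that sampled $z$, and put $x=A_iS\iota/N_z'$.

Apply (1), sum over $s'$, and use $\sum_{s'}\sqrt{P_z(s'\mid f)}\le\sqrt S$. This gives $\Delta_z\le2\sqrt{2x}+2x+3A_iC_z'/N_z'$. Since $\Delta_z\le1$,
$$\Delta_z\le5\sqrt{A_iS\iota/N'_z}+3A_iC'_z/N'_z. \tag{7}$$
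Each episode gives at most one sample, so $\sum_zC'_z\le C_t$.

**Planning error.** Abbreviate $d^\psi=d^{\psi\diamond\pi}$, and define
$$\omega_l=\max_\psi\Pr\nolimits^{\psi\diamond\pi}(\text{reach }U_l),\qquad D_l=\max_\psi\sum_{z\notin U_l}d^\psi(z)\Delta_z .$$
The sequence $\omega_l$ is nonincreasing. In step 1 of block $l$, every $z\notin U_l$ satisfies
$$P_z(f)W-W(z)\le\Delta_z\ \text{ for all }f,\qquad P_z(\phi^l_z)W-W(z)\ge-\Delta_z .$$
Truncation preserves the first inequality because $P_z(f)W\le1$.

Apply (3) with $T$ equal to the first step in $U_l$, or $H+1$ if there is none. Then $\mathbb E[W(z_T)]$ is the probability of reaching $U_l$. This probability is at most $W(z_1)+D_l$ for every $\psi$, and at least $W(z_1)-D_l$ for $\phi^l$. Therefore
$$\Pr\nolimits^{\phi^l\diamond\pi}(\text{reach }U_l)\ge\omega_l-2D_l. \tag{8}$$

**Induction.** Let $l^*$ be the first index with $\omega_{l^*}\le96\varepsilon_t$. It exists because $U$ becomes empty. We prove that
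$$D_l\le24\varepsilon_t\quad(l\le l^*),\qquad X_l\ge A_in\,\omega_l/8\quad(l<l^*). \tag{9}$$
Fix $l\le l^*$ and assume the second inequality for all earlier blocks. A node $z\notin U_l$ was removed in some block $l(z)<l$. Hence
$$N'_z\ge\nu_{l(z)}\ge A_in\,\omega_{l(z)}/8>0,\qquad d^\psi(z)\le\omega_{l(z)}\quad\text{for all }\psi.$$
By (7),
$$d^\psi(z)\Delta_z\le5\sqrt{\frac{8S\iota}n}\,\frac{d^\psi(z)}{\sqrt{\omega_{l(z)}}}+\frac{24C'_z}n. \tag{10}$$

Fix a step $h$, and list its nodes outside $U_l$ as $z^1,z^2,\dots$ in reverse order of removal. The nodes $z^1,\dots,z^k$ all belong to $U_{l(z^k)}$, and an episode visits at most one of them. So $\Sigma_k:=\sum_{j\le k}d^\psi(z^j)\le\omega_{l(z^k)}$. Omitting zero terms, we get
$$\sum_k\frac{d^\psi(z^k)}{\sqrt{\omega_{l(z^k)}}}\le\sum_k\frac{\Sigma_k-\Sigma_{k-1}}{\sqrt{\Sigma_k}}\le2 .$$
Summing (10) over all nodes outside $U_l$ gives $D_l\le5\sqrt8\,\alpha+24C_t/n\le24\varepsilon_t$.

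If $l<l^*$, then $\omega_l>96\varepsilon_t$, so the probability in (8) is at least $\omega_l/2$. Since $n\ge S\iota$, we have $2\iota+C_t\le n\varepsilon_t$. By (2),
$$X_l\ge A_in\,\omega_l/4-n\varepsilon_t\ge A_in\,\omega_l/8 .$$
This completes the proof of (9).

**The returned deviation.** The final $W$ takes values in $[0,H-h+1]$ at step $h$. As in the planning step,
$$r_z(f)+P_z(f)W-W(z)\le H\Delta_z\ \text{ for all }f,\qquad r_z(\phi_z)+P_z(\phi_z)W-W(z)\ge-H\Delta_z .$$
Apply (4), stopped on reaching $U_{l^*}$. For every $\psi$,
$$V_i^{\psi\diamond\pi}\le W(z_1)+H(D_{l^*}+\omega_{l^*}),\qquad V_i^{\phi\diamond\pi}\ge W(z_1)-H(D_{l^*}+\omega_{l^*}).$$
The difference is at most $2H(24+96)\varepsilon_t=240H\varepsilon_t$. $\square$

### C.3 Proof of Lemma 3

**Observed frequencies.** Fix an epoch $t$. Let $C''$ be the corruption in its comparison step, and put
$$\beta(z)=\frac1n\Big(2\iota+C_z+\frac{C''}{HS}\Big).$$
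Since $n\ge S\iota$, we have $\sum_z\beta(z)\le2HS\iota/n+C_t/n\le\varepsilon_t$. By (2), the observed frequency $\hat d$ and the true probability $d$ of visiting $z$ satisfy
$$\tfrac12\big(\hat d-\beta(z)\big)\le d\le2\big(\hat d+\beta(z)\big). \tag{11}$$
This holds for the guide $g(z)$ and for each $\sigma_j$.

**The gap of one epoch.** Apply (4) with $W=\hat V_i$ and $T=H+1$. The definition of $e_z$ gives
$$V_i^{\sigma_i}-\hat V_i(z_1)\le H\sum_zd^{\sigma_i}(z)e_z,\qquad\hat V_i(z_1)-V_i^{\sigma_0}\le H\sum_zd^{\sigma_0}(z)e_z .$$
By (11) and the flagging rule,
$$d^{\sigma_j}(z)\le2\hat q(z)+2\beta(z)\le16\hat p(z)+2\hat q(z)\mathbf 1[z\text{ flagged}]+2\beta(z).$$
This remains true if $16\hat p(z)$ is replaced by $16\min\{d^{\sigma_j}(z),\hat p(z)\}$ in the last expression. Since $e_z\le1$, it follows that
$$\sum_zd^{\sigma_j}(z)e_z\le16\mathcal E_t+2u_t+2\varepsilon_t.$$
Adding the audit error of Lemma 2, we obtain
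$$\operatorname{Gap}(\pi^t)\le H(244\varepsilon_t+4u_t+32\mathcal E_t). \tag{12}$$

**At least half of the scores are small.** Let $p_t(z)$ be the true probability that the guide of $z$ at the start of epoch $t$ visits $z$. Define
$$\theta=60\bar\varepsilon,\qquad\Psi_t=\sum_z\log(p_t(z)+\theta).$$
The number $\theta$ depends on the realized attack and is used only in the analysis.

Unflagged nodes keep their guides. For a flagged node, (11) gives
$$p_t(z)\le\hat q(z)/4+2\beta(z),\qquad p_{t+1}(z)\ge\hat q(z)/2-\beta(z)/2 .$$
The function $x\mapsto\log(x+\theta)$ is increasing and $1/\theta$-Lipschitz on $[0,\infty)$. Using also $\log y\ge1-1/y$ and $\hat q(z)\le u_t$, we get
$$\log\frac{p_{t+1}(z)+\theta}{p_t(z)+\theta}\ge\log\frac{\hat q(z)/2+\theta}{\hat q(z)/4+\theta}-\frac{5\beta(z)}{2\theta}\ge\frac{\hat q(z)}{2u_t+4\theta}-\frac{5\beta(z)}{2\theta}.$$
Summing over the flagged nodes yields
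$$\Psi_{t+1}-\Psi_t\ge\frac{u_t}{2u_t+4\theta}-\frac{5\varepsilon_t}{2\theta}\ge\frac16\mathbf 1[u_t\ge\theta]-\frac{5\varepsilon_t}{2\theta}.$$

On the other hand, $\theta\ge\alpha\ge1/K$, so $\Psi_{M+1}-\Psi_1\le HS\log(K+1)\le M/24$. Summing over the epochs gives
$$\frac16\,\#\{t:u_t\ge\theta\}\le\frac M{24}+\frac{5M\bar\varepsilon}{2\theta}=\frac M{12}.$$
Thus at least $M/2$ epochs have $u_t<\theta$, and in particular $u_t<60\bar\varepsilon$ for all $t\in\mathcal T$.

The average of a nonnegative sequence over $\mathcal T$ is at most twice its average over all epochs. Averaging (12) over $\mathcal T$ therefore gives the bound $H(488\bar\varepsilon+240\bar\varepsilon+64\bar{\mathcal E})$. $\square$

### C.4 Proof of Theorem 2

If $n<S\iota$, then $K\le8MHS^2A\iota$, and the claimed bound exceeds $H$ for a large enough $c$. Assume $n\ge S\iota$ and work on $\mathcal F$.

Let $d=d^{\sigma_j}$. Nodes with $N_z=0$ do not contribute to $\mathcal E_t$. For the others, $\min\{d,\hat p\}$ is at most both $\sqrt{d\hat p}$ and $\hat p$. Lemma 1 and $\hat p(z)=N_z/(An)$ then give
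$$\min\{d(z),\hat p(z)\}\,e_z\le8\sqrt{d(z)\iota/n}+C_z/n .$$
Since $\sum_z\sqrt{d(z)}\le H\sqrt S$, we have $\mathcal E_t\le4\alpha+C_t/n\le4\varepsilon_t$. By Lemma 3, the average gap over $\mathcal T$ is at most $984H\bar\varepsilon$.

Finally, $n\ge K/(8MHSA)$, so
$$\bar\varepsilon\le\alpha+\frac C{Mn}\le2H\sqrt{\frac{8MHS^2A\iota}K}+\frac{8HSA\,C}K .$$
Substituting $M\le cHS\log K$ proves the theorem. $\square$

## D Analysis of the centralized defense

### D.1 Proof of Theorem 3

The bound is trivial if $K<A$. Otherwise $\iota\le5\log K$, and it is again trivial if $n<S\iota$. Assume that neither case occurs.

Fix an epoch and a node $z$. Let $v^*_i(\boldsymbol a)=Q_{i,z}(\boldsymbol a)/H$ be the true stage game. Let $J_z\le J$ be the number of completed batches, and put
$$\gamma_j=\max_{i,a}|v_i^j(a,x^j_{-i})-v_i^*(a,x_{-i}^j)|\le1 .$$
Since $x^j$ is an NE of $v^j$, we have
$$v_i^*(a,x^j_{-i})\le v_i^j(x^j)+\gamma_j,\qquad|v_i^*(x^j)-v_i^j(x^j)|\le\gamma_j.$$
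Hence $e_z\le\gamma_j$ if batch $j$ is picked. Moreover $\hat p(z)\le(J_z+1)/J$. Averaging over the picked batch gives
$$\mathbb E[\hat p(z)e_z]\le\frac1J\,\mathbb E\Big[1+\sum_{j\le J_z}\gamma_j\Big]. \tag{13}$$

Each $F_j$ is convex and $1$-Lipschitz in the Euclidean norm, and the cube has diameter $\sqrt\Lambda$. Over at most $J$ rounds, projected subgradient descent with step $\eta$ has regret at most $\Lambda/(2\eta)+\eta J/2$ [25]. For our step this equals $\sqrt{\Lambda J}$. Since $\gamma_j\le F_j(v^j)+F_j(v^*)$,
$$\sum_{j\le J_z}\gamma_j\le\sqrt{\Lambda J}+2\sum_{j\le J_z}F_j(v^*).$$

By (1) and a union bound, with probability at least $1-\delta$, the clean version of every $\bar y^j_{i,a}$ is within $3\sqrt{\iota/k_0}$ of $v^*_i(a,x^j_{-i})$. It is always within $1$. The attack adds at most $C_z/k_0$ to $\sum_jF_j(v^*)$. Substituting in (13) and using $Jk_0=n$, we get
$$\mathbb E[\hat p(z)e_z]\le\frac1J+\sqrt{\frac\Lambda J}+6\sqrt{\frac\iota{k_0}}+2\delta+\frac{2\,\mathbb E[C_z]}n\le\frac{c\sqrt{\Lambda\iota}}{n^{1/4}}+\frac{2\,\mathbb E[C_z]}n .$$
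Summing over nodes and averaging over epochs gives
$$\mathbb E[\bar{\mathcal E}]\le cHS\sqrt{\Lambda\iota}\,n^{-1/4}+2\,\mathbb E[C]/(Mn).$$

Lemma 3 applies on $\mathcal F$, and the complement of $\mathcal F$ adds at most $H/K$ to the expected gap. Since $\alpha\le2HS\sqrt{\Lambda\iota}\,n^{-1/4}$,
$$\mathbb E[\operatorname{Gap}(\hat\pi)]\le\frac{cH\,\mathbb E[C]}{Mn}+\frac{cH^2S\sqrt{\Lambda\iota}}{n^{1/4}} .$$
The bounds $n\ge K/(8MHSA)$ and $M\le cHS\log K$ finish the proof. $\square$

### D.2 Proof of Corollary 1

Theorem 2 with $\delta=1/K$, and Theorem 3, give consistent learners that do not depend on $\rho$. Their worst-case expected gaps have limit superior at most $\min\{H,\,cH^2SA\rho\}$.

For the lower bound, apply Theorem 1(a) with $\bar C=\rho K$. Then $\lambda=\min\{1,HSA\rho/512\}$, and the game $G_0$ does not depend on $K$. By Markov's inequality, a consistent learner satisfies the hypothesis of Theorem 1(a) for all large $K$. Hence $\operatorname{Gap}^*(\rho)\ge\lambda H/32$. $\square$
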